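\documentclass{llncs}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\renewenvironment{proof}{\noindent{\sc Proof}: }{\hfill$\square$\medskip}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Bounding the Degree of Invariant Ideals\\ via Poles and Hilbert Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This article gives a short proof of the bound of Moreno Maza and Xiao on the degree of the invariant ideal of a $P$-solvable recurrence. As in their theorem, the solution is assumed to have a poly-geometrical closed form from the first step on, which is automatic when the coefficient matrix is invertible. One application of Cramer's rule to generating series bounds the degree of the closed form. One comparison of Hilbert functions then bounds the degree of the ideal. The proof uses no symbolic summation, Jordan form or B\'ezout inequality. It also yields a finer bound under the same assumption, and a correction term for the case where the assumption fails.
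\end{abstract}

\section{Introduction}

Several methods for generating polynomial loop invariants search only up to a prescribed degree, so one would like to know that degree in advance. Consider a loop without branches whose assignments form a $P$-solvable recurrence, started at a fixed rational point. Assume that its solution is, for all $n\ge0$, a polynomial in $n$ and the $n$-th powers of the eigenvalues, with $0^n$ read as $0$. Moreno Maza and Xiao~\cite[Theorem~2]{MX12} proved that the invariant ideal $\I$ satisfies
$$\deg(\I)\le\deg(\M)\,D_k^{\,r+1},$$
and that $r+1$ can be replaced by $r$ when $n$ occurs only in the exponents. Here $\M$ is the multiplicative relation ideal of the eigenvalues, $r$ is its dimension, and $D_k$ is computed from the block sizes and degrees of the recurrence.

We give a simpler proof of both assertions (Theorem~\ref{thm:main}). As in~\cite{MX12}, the trajectory is parametrized by $n$ and the powers of the eigenvalues. The two estimates that this plan requires are obtained differently.

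On the side of recurrences, \cite{MX12} derives summation formulas with Stirling numbers, passes to Jordan form, and solves for the variables one at a time. We solve nothing. The degree of a closed form can be read from the poles of its generating series, and a block of size $n_j$ adds at most $n_j$ linear factors to the denominator (Proposition~\ref{prop:weight}). All eigenvalues, repeated or not, are treated alike.

On the side of geometry, \cite{MX12} cuts the graph of the parametrization with linear spaces, applies a B\'ezout inequality, and invokes a bound for projections. We compare the dimensions of two spaces of polynomials (Lemma~\ref{lem:image}). Apart from partial fractions and basic dimension theory, the only result we quote is that the Hilbert polynomial determines the degree.

The same argument gives a finer bound under the same assumption (Corollary~\ref{cor:finer}). It also shows what remains true without the assumption (Corollary~\ref{cor:zero}), and recovers the estimate on closed forms in~\cite[Theorem~1]{MX12} (Remark~\ref{rem:shape}).

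We end this introduction with the origin of our tools and some related work. Closed forms for solvable mappings appear in~\cite{RK04}. Applying Cramer's rule to generating series is the classical transfer-matrix method~\cite[Section~4.7]{Sta}. Lemma~\ref{lem:dense} is essentially due to Kauers and Zimmermann~\cite{KZ08}. The statement of Lemma~\ref{lem:image} is known, see for instance~\cite[Lemma~3.11]{BU24}, and is usually derived from the B\'ezout inequality of Heintz~\cite{Hei83}. Bounding a degree by comparing Hilbert functions is also an old idea, used for example by Derksen~\cite{Der01} in invariant theory. We prove both lemmas in full. For a single matrix, \cite{GS20} describes the closure of its powers as a union of toric varieties and isolated points, and~\cite{AKSV24} studies the complexity of computing orbit closures. The estimates of~\cite{MX12} are also the subject of~\cite{MX14}; our numbering and comparisons refer to~\cite{MX12} only.

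\section{Preliminaries}

Let $\K$ be the algebraic closure of $\Q$. Varieties are affine, are taken over $\K$, and may be reducible. Closures are Zariski closures.

\subsection{Notions on recurrences and their invariants}

\begin{Definition}[$P$-solvable recurrence]
\label{def:rec}
Split $X=(x_1,\ldots,x_s)$ into consecutive blocks $X_1,\ldots,X_k$ of sizes $n_1,\ldots,n_k\ge1$. A \emph{$P$-solvable recurrence} $R$ consists of an initial value $X(0)\in\Q^s$ and equations
$$X_j(n+1)=M_j\,X_j(n)+F_j\bigl(X_1(n),\ldots,X_{j-1}(n)\bigr)\qquad(1\le j\le k).$$
Here $M_j$ is a square matrix over $\Q$, and $F_j$ is a vector of polynomials over $\Q$ of total degree at most $d_j$, where $d_j\ge1$. The vector $F_1$ is constant and $d_1=1$. We set
$$D_0:=0,\qquad D_j:=d_j\,D_{j-1}+n_j,$$
so that $n_1=D_1<\cdots<D_k$. The \emph{coefficient matrix} is $M:=\mathrm{diag}(M_1,\ldots,M_k)$.
\end{Definition}

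We fix such an $R$, and let $\alpha_1,\ldots,\alpha_s$ be the eigenvalues of $M$, listed with multiplicity. The \emph{invariant ideal} $\I\subset\Q[X]$ consists of the polynomials vanishing at $X(n)$ for all $n\ge0$. Its variety $V(\I)$ is the closure of these points. Indeed, a polynomial over $\K$ vanishes at a rational point if and only if its components in a $\Q$-basis of $\K$ do.

\begin{Definition}
The \emph{multiplicative relation ideal} $\M\subset\Q[y_1,\ldots,y_s]$ is generated by the variables $y_i$ with $\alpha_i=0$ and by the binomials
$$\prod_{v_i>0}y_i^{v_i}-\prod_{v_i<0}y_i^{-v_i},$$
where $v\in\mathbb{Z}^s$ is supported on the non-zero eigenvalues and $\prod_{v_i\ne0}\alpha_i^{v_i}=1$. We denote the dimension of $\M$ by $r$.
\end{Definition}

\begin{Definition}
Put $A(n):=(\alpha_1^n,\ldots,\alpha_s^n)$, where $0^n$ is read as $0$ for every $n\ge0$, as in~\cite[Remark~1]{MX12}. A (poly-geometrical) \emph{closed form} of $R$ is a tuple $f\in\K[y_0,y_1,\ldots,y_s]^s$ such that $X(n)=f(n,A(n))$ for all $n\ge0$. It is \emph{free of $n$} if $y_0$ does not occur in it.
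\end{Definition}

\subsection{Poly-geometrical sequences and poles}

For a sequence $u$ in $\K$, write $\hat u:=\sum_{n\ge0}u(n)z^n$. Partial fractions and the identity $(1-\beta z)^{-a-1}=\sum_n\binom{n+a}{a}\beta^nz^n$ give the following familiar dictionary~\cite[Section~4.1]{Sta}. The series $\hat u$ is rational if and only if, for all large $n$,
\begin{equation}
\label{eq:exp}
u(n)=\sum_\beta p_\beta(n)\,\beta^n ,
\end{equation}
where $\beta$ runs over finitely many distinct non-zero numbers, the \emph{bases} of $u$, and the $p_\beta$ are non-zero polynomials. The poles of $\hat u$ are then the numbers $1/\beta$, and the pole $1/\beta$ has order $\deg p_\beta+1$. In particular, the expansion~(\ref{eq:exp}) is unique.

\begin{Definition}
The \emph{length} $\ell(\beta)$ of $\beta\ne0$ is the least number of factors in a product of eigenvalues equal to $\beta$, repetitions allowed. It is $\infty$ if there is no such product, and $\ell(1)=0$. If $\hat u$ is rational, the \emph{weight} of $u$, or of $\hat u$, is
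$$w(u):=\max_\beta\,\bigl(\deg p_\beta+\ell(\beta)\bigr),$$
with $w(u):=0$ if $u$ has no base.
\end{Definition}

\begin{Lemma}
\label{lem:weight}
Weights obey the following rules.
\begin{enumerate}
\item[$(i)$] A polynomial of total degree at most $d$, evaluated termwise at sequences of weight at most $t$, gives a sequence of weight at most $dt$.
\item[$(ii)$] A $\K[z]$-linear combination of series of weight at most $t$ has weight at most $t$.
\item[$(iii)$] Dividing a series by $1-\alpha_iz$ raises its weight by at most $1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $(i)$, multiply out the expansions~(\ref{eq:exp}) and use $\ell(\beta\gamma)\le\ell(\beta)+\ell(\gamma)$. In $(ii)$, no pole is created and no order exceeds the largest one already present at that point. In $(iii)$, we may assume $\alpha_i\ne0$. Then only the order at $1/\alpha_i$ can change, and it grows by at most $1$. If this pole is new, it is simple and contributes $\ell(\alpha_i)\le1$.
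\end{proof}

\begin{Lemma}
\label{lem:dense}
The points $(n,A(n))$, $n\ge0$, form a dense subset of $\K\times V(\M)$. Consequently, the points $A(n)$ form a dense subset of $V(\M)$.
\end{Lemma}

\begin{proof}
The generators of $\M$ vanish at $A(n)$. Let $h\in\K[y_0,\ldots,y_s]$ vanish at every $(n,A(n))$. Modulo $\M$, we may delete the monomials containing some $y_i$ with $\alpha_i=0$. We may also identify any two remaining monomials in $y_1,\ldots,y_s$ that take the same value $\beta$ at $A(1)$, since their difference is a multiple of a generator. Thus $h\equiv\sum_\beta p_\beta(y_0)\,m_\beta$, with one monomial $m_\beta$ for each value $\beta\neq0$. This gives $\sum_\beta p_\beta(n)\beta^n=0$ for all $n$. By the uniqueness of~(\ref{eq:exp}), all $p_\beta$ are zero, so $h$ vanishes on $\K\times V(\M)$.
\end{proof}

\subsection{Degree preliminaries}

The degree of an irreducible variety is the number of its points on a generic affine subspace of complementary dimension. The degree of a variety is the sum of the degrees of all its irreducible components, and the degree of an ideal is that of its variety.

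Let $H_V(t)$ be the dimension of the space of functions on $V$ given by polynomials of total degree at most $t$. If $V$ is irreducible of dimension $\rho$, Hilbert's theorem, applied to the projective closure~\cite[Lectures~13 and~18]{Har}, states that
\begin{equation}
\label{eq:hilb}
H_V(t)\sim\deg(V)\,t^\rho/\rho!\qquad(t\to\infty).
\end{equation}
Note that the cylinder $V\times\K$ has the same degree as $V$.

\begin{Lemma}
\label{lem:image}
Let $W\subset\K^m$ be a variety, and let $g$ be a polynomial map on $\K^m$ whose components have total degree at most $D$, where $D\ge1$. Then the closure $V$ of $g(W)$ satisfies $\deg(V)\le\deg(W)\,D^{\dim W}$.
\end{Lemma}

\begin{proof}
Summing over components, we may assume that $W$, and hence $V$, is irreducible. Composition with $g$ embeds $\K[V]$ in $\K[W]$.

If $\dim V<\dim W$, some coordinate function $y$ on $W$ is transcendental over $\K(V)$. This means that the image of $W$ under $(g,y)$ is dense in $V\times\K$. Replacing $g$ by $(g,y)$ therefore raises $\dim V$ by one and changes neither $\deg(V)$ nor $D$. So we may assume $\dim V=\dim W$.

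The embedding sends polynomials of degree at most $t$ to polynomials of degree at most $Dt$. Hence $H_V(t)\le H_W(Dt)$, and the claim follows from~(\ref{eq:hilb}).
\end{proof}

\section{Invariant ideal of $P$-solvable recurrences}

In this section we first bound the weight of the solution of $R$ and deduce the main theorem. We then discuss its hypothesis and refine its conclusion.

\subsection{The degree bound}

\begin{Proposition}
\label{prop:weight}
Each entry of $X_j$ has a rational generating series, of weight at most $D_j$.
\end{Proposition}

\begin{proof}
We use induction on $j$. Put $G_j(n):=F_j(X_1(n),\ldots,X_{j-1}(n))$. By Lemma~\ref{lem:weight}$(i)$, the entries of $G_j$ have weight at most $d_jD_{j-1}$; for $j=1$ they are constant. The recurrence reads $(\mathrm{Id}-zM_j)\hat X_j=X_j(0)+z\hat G_j$, so Cramer's rule gives
\begin{equation}
\label{eq:cramer}
\hat X_j=\frac{\mathrm{adj}(\mathrm{Id}-zM_j)\,\bigl(X_j(0)+z\hat G_j\bigr)}{\det(\mathrm{Id}-zM_j)} .
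\end{equation}
By Lemma~\ref{lem:weight}$(ii)$, the entries of the numerator have weight at most $d_jD_{j-1}$. The denominator is a product of $n_j$ factors $1-\alpha_iz$. By Lemma~\ref{lem:weight}$(iii)$, the entries of $\hat X_j$ have weight at most $d_jD_{j-1}+n_j=D_j$.
\end{proof}

\begin{Theorem}[{\cite[Theorem~2]{MX12}}]
\label{thm:main}
Let $R$ be a $P$-solvable recurrence with a closed form $f$. Then we have
$$\deg(\I)\le\deg(\M)\,D_k^{\,r+1}.$$
Moreover, if $f$ is free of $n$, then we have
$$\deg(\I)\le\deg(\M)\,D_k^{\,r}.$$
\end{Theorem}

\begin{proof}
Collecting terms in $f(n,A(n))$ shows that the expansion~(\ref{eq:exp}) of each $x_i$ holds for all $n\ge0$, and that the $p_\beta$ are constants if $f$ is free of $n$. In these expansions, replace $n$ by $y_0$, and replace $\beta^n$ by a monomial in $y_1,\ldots,y_s$ of degree $\ell(\beta)$ with value $\beta$ at $A(1)$. We obtain a closed form $g$, which is free of $n$ if $f$ is. By Proposition~\ref{prop:weight}, its total degree is at most $D_k$.

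Now $V(\I)$ is the closure of the points $g(n,A(n))$. By Lemma~\ref{lem:dense}, it is the closure of $g(W)$, where $W:=\K\times V(\M)$ has dimension $r+1$. If $g$ is free of $n$, we take instead $W:=V(\M)$, of dimension $r$. In both cases $\deg(W)=\deg(\M)$, and Lemma~\ref{lem:image} gives the bound.
\end{proof}

\begin{Example}
\label{ex:binom}
The sequences $x_i(n)=\binom{n}{i}$, $1\le i\le s$, satisfy a recurrence with one block and all eigenvalues equal to $1$. Thus $D_1=s$, $r=0$ and $\deg(\M)=1$. The variety $V(\I)$ is a rational normal curve of degree $s$, so the first bound is attained.
\end{Example}

The convention $d_j\ge1$ cannot be relaxed. Take $s=2$ in Example~\ref{ex:binom} and append a constant variable as a second block. Allowing $d_2=0$ would give the bound $D_2=1$ for a parabola.

\subsection{Further consequences}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. We first show that its hypothesis can fail only because of zero eigenvalues.

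\begin{Corollary}
\label{cor:zero}
Let $R$ be any $P$-solvable recurrence, and let $\nu$ be the multiplicity of $0$ as an eigenvalue of $M$. Then the recurrence restarted at $X(\nu)$ has a closed form, and
$$\deg(\I)\le\deg(\M)\,D_k^{\,r+1}+\nu .$$
In particular, $R$ has a closed form whenever $M$ is invertible.
\end{Corollary}

\begin{proof}
Define the degree of a rational function as the degree of its numerator minus that of its denominator. For $N\ge0$, the expansion~(\ref{eq:exp}) holds for all $n\ge N$ if and only if $\deg\hat u<N$.

Let $\nu_j$ count the zero eigenvalues of $M_1,\ldots,M_j$, with $\nu_0=0$. Suppose that the expansions of the blocks before $X_j$ hold for $n\ge\nu_{j-1}$. Then so do those of $G_j$. Hence the numerator in~(\ref{eq:cramer}) has degree at most $n_j-1+\nu_{j-1}$, while the denominator has degree $n_j-\nu_j+\nu_{j-1}$. So $\deg\hat X_j<\nu_j$.

By induction, all expansions hold for $n\ge\nu$. Their bases have finite length by Proposition~\ref{prop:weight}, so the restarted recurrence has a closed form. Apply Theorem~\ref{thm:main} to it, and add the points $X(0),\ldots,X(\nu-1)$.
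\end{proof}

\begin{Example}
Let $x(n+1)=0$ and $x(0)=1$. Then $\I=\langle x^2-x\rangle$ has degree $2$, whereas $\deg(\M)\,D_1^{\,r+1}=1$. So the term $\nu$ cannot be dropped. Likewise, Theorem~\ref{thm:main} would be false if closed forms were allowed to use $0^0=1$.
\end{Example}

Next, we record separately the degree of the closed form in $y_1,\ldots,y_s$.

\begin{Corollary}
\label{cor:finer}
Let $R$ be a $P$-solvable recurrence with a closed form $f$, and put $L:=d_1\cdots d_k$. Then we have
$$\deg(\I)\le\deg(\M)\,\bigl(L^{r+1}+(r+1)\,L^r\,(D_k-L)\bigr).$$
Moreover, if $f$ is free of $n$, then $\deg(\I)\le\deg(\M)\,L^r$.
\end{Corollary}

\begin{proof}
Write $D:=D_k$ and note that $1\le L\le D$. By~(\ref{eq:cramer}), a base of $X_j$ is an eigenvalue or a product of at most $d_j$ bases of earlier blocks. By induction, its length is at most $d_1\cdots d_j$. So the closed form $g$ built in the proof of Theorem~\ref{thm:main} has degree at most $L$ in $y_1,\ldots,y_s$. The second assertion now follows from Lemma~\ref{lem:image}.

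For the first, let $Y$ be a component of $V(\M)$, of dimension $\rho\le r$, and follow the proof of Lemma~\ref{lem:image} with $W=\K\times Y$. Appending coordinates preserves both degree bounds on $g$, so we may assume $\dim V=\rho+1$. A polynomial of degree at most $t$ pulls back to $\sum_{a=0}^{Dt}y_0^a\,h_a(y_1,\ldots,y_s)$ with $\deg h_a\le\min(Lt,Dt-a)$. Hence
$$H_V(t)\le\sum_{b=0}^{Lt}H_Y(b)+(D-L)\,t\,H_Y(Lt).$$
By~(\ref{eq:hilb}), we get $\deg(V)\le\deg(Y)\bigl(L^{\rho+1}+(\rho+1)L^\rho(D-L)\bigr)$. Replace $\rho$ by $r$ and sum over $Y$.
\end{proof}

The factor in the first bound consists of the first two terms of the binomial expansion of $(L+(D_k-L))^{r+1}$. It is therefore at most $D_k^{\,r+1}$, and strictly smaller when $r\ge1$ and $D_k>L$. For an affine recurrence viewed as one block, it equals $(r+1)s-r$ instead of $s^{r+1}$. For weakly multiplicatively independent eigenvalues (see Remark~\ref{rem:shape}), the second bound is implicit in~\cite{MX12}.

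\begin{Example}
Let $x_1(n+1)=2x_1(n)$ and $x_2(n+1)=x_2(n)+x_1(n)^d$, with $d\ge1$ and $X(0)=(1,0)$. Then $\M=\langle y_2-1\rangle$ and $r=1$, and there is a closed form free of $n$. The ideal $\I=\langle(2^d-1)x_2-x_1^d+1\rangle$ has degree $d$. Theorem~\ref{thm:main} gives $d+1$, and Corollary~\ref{cor:finer} gives $d$.
\end{Example}

\begin{Remark}
\label{rem:shape}
Suppose that $M$ is in lower triangular Jordan form over $\K$, with diagonal $\alpha_1,\ldots,\alpha_s$ avoiding $0$ and $1$. Let $x_i$ be the $a$-th variable of block $j$. Then \cite[Theorem~1]{MX12} asserts that $x_i(n)=c_i\alpha_i^n+u_i(n)$, where $c_i$ is a constant and $u_i$ is a polynomial of total degree at most $D_j$ in $n,\alpha_1^n,\ldots,\alpha_{i-1}^n$. If no eigenvalue is a (possibly empty) product of earlier ones, which is called weak multiplicative independence, then $u_i$ can be taken free of $n$ and of degree at most $d_1\cdots d_j$.

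This too follows from the poles. We have $\hat x_i=(x_i(0)+z\hat h_i)/(1-\alpha_iz)$, where $h_i$ is an entry of $G_j$, plus possibly the preceding variable of the block. As $M$ is invertible, all expansions hold for $n\ge0$. If $\alpha_i$ is a base of $h_i$, take $c_i=0$. Otherwise the pole at $1/\alpha_i$ is at most simple, and we choose $c_i$ to cancel it. In both cases every base of $u_i$ is a base of $h_i$. Computing lengths from $\alpha_1,\ldots,\alpha_{i-1}$ only, we get $w(u_i)\le w(h_i)+1$, and by induction $w(u_i)\le d_jD_{j-1}+a\le D_j$. Under weak multiplicative independence, $\alpha_i$ is never a base of $h_i$. Then all poles stay simple, and induction gives $w(u_i)\le w(h_i)\le d_1\cdots d_j$.
\end{Remark}

\section{Concluding remarks}

For a $P$-solvable recurrence with a closed form, the degree bound of Moreno Maza and Xiao comes down to Equation~(\ref{eq:cramer}) and the inequality $H_V(t)\le H_W(Dt)$. The first explains the recursion $D_j=d_jD_{j-1}+n_j$, and the second explains the exponents $r+1$ and $r$.

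Corollary~\ref{cor:finer} retains only two numerical features of the poles that can occur. Counting the possible poles and their orders more precisely may give better bounds for recurrences with sparse assignments.

\end{document}
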